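# Finding Stationary Points with Low-Order Oracles: The Optimal Dimension Exponent under Smoothness of Order Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $p$-th derivative of an objective on $\mathbb R^d$ is Lipschitz, gradient queries suffice to attain the accuracy exponent of $p$-th order methods, at a price that grows with $d$. Zhou, Sugiyama, and Suzuki find an $\varepsilon$-stationary point with $O(d^{p-1}+d^{p-2+1/p}\varepsilon^{-(p+1)/p})$ gradients. We determine how far this bound can be improved for every fixed $p\ge4$. Our lower bounds apply to randomized algorithms when $d$ is large and $1/\varepsilon$ is at most polynomial in $d$. Deterministic algorithms match them up to a factor $d^{o(1)}$.

When only the $p$-th derivative is assumed Lipschitz, the gradient complexity is $d^{p-1}+d^{(p-1)/2}\varepsilon^{-(p+1)/p}$. When the derivatives of orders $1,\dots,p$ are all $1$-Lipschitz, the initial gap is at most one, and $\varepsilon\le d^{-26}$, it is $\min_{1\le j\le p}d^{(j-1)/2}\varepsilon^{-(j+1)/j}$. We obtain the corresponding exponents for oracles of every order $1\le m<p$. For function values alone, our bounds differ by a factor $d^{1+o(1)}$.

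## 1 Introduction

Methods that query $p$ derivatives find a point with $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-(p+1)/p})$ queries when $\nabla^pf$ is Lipschitz [2]. This rate is optimal in high dimension [4].

Lower-order oracles achieve the same exponent by reconstructing the missing derivatives and reusing them. Doikov and Grapiglia [6] pay a factor $d^{1/p}$ with an oracle of order $p-1$. Kabgani [8] studies multi-rate reconstruction with an oracle of order $p-2$. Zhou, Sugiyama, and Suzuki [17] pay $d^{p-2+1/p}$ with gradients alone, and they ask for the optimal joint dependence on $d$ and $\varepsilon$.

For small $p$, techniques from convex optimization reduce this price. The factor is $d^{1/3}$ for $p=2$ up to logarithms [1], and Wu et al. [13] prove that $d^{1/3}$ is necessary. Cutting planes give $\widetilde O(d)$ for $p=3$ when the gradient is also Lipschitz [7]. One might hope that a fixed power of $d$ suffices for all $p$.

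**Question 1 (Dimension).** What is the smallest dimension factor with which a low-order oracle attains the exponent $(p+1)/p$?

In high dimension, the first-order complexity stays at $\widetilde\Theta(\varepsilon^{-5/3})$ for all $p\ge3$, even when the derivatives of orders $1,\dots,p$ are all Lipschitz [3, 14, 15]. In fixed dimension, each further derivative improves the exponent in the bound of [17]. This leaves the intermediate regime open.

**Question 2 (Smoothness).** For given $d$ and $\varepsilon$, how many Lipschitz derivatives can a low-order method exploit?

### 1.1 Our Results

**One smoothness order (Sections 3 and 4).** An oracle of order $m$ returns the derivatives of orders $0,\dots,m$.

**Theorem 1.1 (Informal; see Theorems 3.1 and 4.1).** *Fix $p\ge4$ and $1\le m<p$. Let $\nabla^pf$ be Lipschitz, and let $1/\varepsilon$ be at most polynomial in $d$. Up to a factor $d^{o(1)}$, the deterministic and randomized complexities with an oracle of order $m$ both equal*
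$$d^{p-m}+d^{\frac{(p-m)(p-m+1)}{2p}}\varepsilon^{-\frac{p+1}{p}}.$$

This answers Question 1 for $p\ge4$ and $m\ge1$. In the gradient bound of [17], the additive term is optimal, and the other exponent of $d$ can be lowered to $(p-1)/2$ and no further. The exponent $1/p$ of [6] is optimal for $p\ge4$, although it is not optimal for $p=2$.

| Oracle | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Gradients | $d^{p-2+1/p}$ [17] | $d^{(p-1)/2}$ | $d^{(p-1)/2-o(1)}$ |
| Order $p-1$ | $d^{1/p}$ [6] | $d^{1/p}$ | $d^{1/p-o(1)}$ |
| Function values | $d^{p-1+1/p}$ [17] | $d^{(p+1)/2}$ | $d^{(p-1)/2-o(1)}$ |

*Table 1: The factor multiplying $\varepsilon^{-(p+1)/p}$ on $\mathbb R^d$, for fixed $p\ge4$ and $1/\varepsilon\le\mathrm{poly}(d)$.*

**All smoothness orders together (Section 4).** The hardness persists when the lower derivatives are Lipschitz too.

**Theorem 1.2 (Informal; see Theorem 4.2).** *Fix $p\ge4$. Let $\nabla f,\dots,\nabla^pf$ be $1$-Lipschitz, with initial gap at most one. For $1/\mathrm{poly}(d)\le\varepsilon\le d^{-26}$, the gradient complexity is, up to a factor $d^{o(1)}$,*
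$$\min_{1\le j\le p}d^{\frac{j-1}{2}}\varepsilon^{-\frac{j+1}{j}}.$$

This answers Question 2 in the stated range. If $\varepsilon=d^{-a}$ and $p$ is large, the best order satisfies $j(j-1)\le2a\le j(j+1)$. Derivatives beyond order about $\sqrt{2a}$ give no polynomial gain.

**Techniques and earlier work.** Our instance is a nested chain of passwords, each of which reveals the next. Nested chains occur in the low-dimensional lower bounds of [11, 13], and gated chains occur in [4, 17]. A chain that reveals a password at every step is too rough for our purpose. We therefore store it in random tensors, which contribute polynomials to the objective. All rapidly varying nonlinear functions are then generated by quartic penalties, which is why we need $p\ge4$.

We hide the tensors' contents by matching Gaussian moments, an idea used for statistical-query lower bounds in [5]. The upper bound combines the descent step of [17] with the lazy and multi-rate reconstruction ideas of [6, 8]. The lower bounds are our main contribution.

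## 2 Preliminaries

Vector norms are Euclidean, and tensor norms are operator norms. Let $\beta\in(0,1]$ and $\nu=p+\beta$. The class $\mathcal F^{(d)}_{p,\beta}(\Delta,L_p)$ consists of the $C^p$ functions $f:\mathbb R^d\to[0,\infty)$ with $f(0)\le\Delta$ and $\|\nabla^pf(x)-\nabla^pf(y)\|\le L_p\|x-y\|^\beta$. Set
$$\mathcal F^{(d)}_{1:p}=\bigcap_{j=1}^p\mathcal F^{(d)}_{j,1}(1,1),\qquad N=\Delta L_p^{\frac1{\nu-1}}\varepsilon^{-\frac\nu{\nu-1}},$$
$$\alpha_m=\frac{(p-m)(p-m-1+2\beta)}{2(\nu-1)},\qquad c_j=\binom{j-m+1}{2}.$$

**Oracle model.** Queries and outputs are arbitrary Borel functions of a random seed and the earlier exact answers. We write $T_{\varepsilon,m}(\mathcal F)$ for the least worst-case number of order-$m$ queries that finds an $\varepsilon$-stationary point with probability at least $2/3$ for every $f\in\mathcal F$.

**Probabilistic facts.** Besides Hoeffding's inequality and standard sub-Gaussian tail bounds, we use three facts about independent uniform signs.

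* **(F1)** [12, Theorems 4.4.5 and 4.6.1]. Let $X$ be a $q\times n$ sign matrix and $\delta=C(\sqrt n+t)/\sqrt q$. Each of the bounds $\|X\|\le C(\sqrt q+\sqrt n+t)$ and $\|X^\top X/q-I\|\le\max\{\delta,\delta^2\}$ holds with probability at least $1-2e^{-t^2}$.
* **(F2)** [10, Theorem 9.21]. A polynomial $P$ of degree $k$ in the signs satisfies $\|P\|_{L^{2r}}\le(2r-1)^{k/2}\|P\|_{L^2}$.
* **(F3)** [9]. For fixed matrices $X_a$, signs $\epsilon_a$, and the Schatten norm,
$$\mathbb E\Big\|\sum_a\epsilon_aX_a\Big\|_{S_{2r}}^{2r}\le C_r\max\Big\{\operatorname{tr}\Big(\sum_aX_aX_a^\top\Big)^r,\ \operatorname{tr}\Big(\sum_aX_a^\top X_a\Big)^r\Big\}.$$

## 3 Multilevel Lazy Descent

**Theorem 3.1 (Upper bound).** *For $p\ge1$ and $0\le m\le p$, a deterministic algorithm finds an $\varepsilon$-stationary point of every $f\in\mathcal F^{(d)}_{p,\beta}(\Delta,L_p)$ with $O_{p,\beta}(d^{p-m}+d^{\alpha_m}N)$ queries of order $m$. For $m\ge1$ it does not use function values.*

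*Proof.* **Reconstruction.** Let $m<j\le p$. Interpolate $t\mapsto\nabla^mf(x+tv)$ at $p-m+1$ points with spacing $\delta$. Interpolation reproduces the Taylor polynomial, so it recovers $\nabla^jf(x)[v^{\otimes(j-m)},\cdot]$ with error $O_v(L_p\delta^{\nu-j})$. By polarization, sums $v$ of at most $j-m$ coordinate vectors determine $\nabla^jf(x)$. Thus $O(d^{j-m})$ queries give this tensor to any prescribed accuracy $\delta_0$.

**Algorithm.** Put $m'=\max\{m,1\}$ and $\tau_j=d^{(j-m')_+}$. Define $\rho$ by
$$8L_p\rho^{\nu-1}\tau_p^\beta\prod_{j<p}\tau_j=\varepsilon.$$
Start from $x_0=0$ and maintain a polynomial $P$ of degree at most $p$. At iteration $t\ge0$, let $J\le p$ be largest with $\tau_J\mid t$. Add to $P$ a polynomial of degree at most $J$ so that $\|\nabla^j(f-P)(x_t)\|\le\delta_0$ for $1\le j\le J$. Minimize $P(y)+\frac\varepsilon2\|y-x_t\|$ over $\|y-x_t\|\le\rho$. Return the minimizer if it is interior, and otherwise take it as $x_{t+1}$.

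**Accuracy.** Let $E_j$ be the supremum of $\|\nabla^j(f-P)\|$ over all iterations and their balls. Between consecutive multiples of $\tau_j$, neither $\nabla^jP$ nor $\nabla^{j+1}P$ changes. The path from the last such iterate to a point of the current ball has length at most $\tau_j\rho$. Hence
$$E_p\le\delta_0+L_p(\tau_p\rho)^\beta,\qquad E_j\le\delta_0+\tau_j\rho E_{j+1}\quad(j<p).$$
For small $\delta_0$ this gives $E_1\le\varepsilon/4$. An interior minimizer therefore has $\|\nabla f\|\le3\varepsilon/4$, and each move decreases $f$ by at least $\varepsilon\rho/4$.

**Cost.** There are $O(1+d^{\alpha_{m'}}N)$ iterations. The first costs $O(d^{p-m})$ queries, and the others cost $O(d^{m'-m})$ on average. Finally, $\alpha_0=\alpha_1+1$. ∎

## 4 Randomized Lower Bounds

**Theorem 4.1 (One smoothness order).** *Fix $p\ge4$, $1\le m<p$, $\beta\in(0,1]$, and $A,\gamma>0$. For all sufficiently large $d$ and all $\Delta,L_p,\varepsilon>0$ with $N\le d^A$,*
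$$T_{\varepsilon,m}\big(\mathcal F^{(d)}_{p,\beta}(\Delta,L_p)\big)\ge d^{-\gamma}\big(d^{p-m}+d^{\alpha_m}N\big).$$

**Theorem 4.2 (All smoothness orders).** *Fix $p\ge4$, $1\le m<p$, and $A,\gamma>0$. Put $T_\star=\min_{m\le j\le p}d^{c_j/j}\varepsilon^{-(j+1)/j}$. For all sufficiently large $d$ and $d^{-A}\le\varepsilon\le d^{-26}$,*
$$d^{-\gamma}T_\star\le T_{\varepsilon,m}\big(\mathcal F^{(d)}_{1:p}\big)\le C_pT_\star.$$

Sections 4.1–4.4 construct one hard family for both theorems. Section 4.5 states its key properties and derives the theorems. The lemmas are proved in the appendices.

### 4.1 Scales

Put $A'=p+4A$. Choose the following, in order:

1. a small $\theta$ with $1/\theta$ an integer;
2. an even integer $r\ge100(A'+4)/\theta$;
3. a large multiple $\ell$ of $1/\theta$;
4. a power of two $b$, which tends to infinity.

Set
$$D=b^\ell,\qquad\Lambda=D^\theta,\qquad q=\Lambda D,\qquad B=b^{13}.$$
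Here $D$ will be nearly $d$, and $\Lambda$ is a slack factor. For a depth $1\le H\le A'\ell$, define
$$h_j=1+\ell(j-1-m)_+,\qquad k=\max\{j:h_j\le H\},\qquad s_h=(Kb)^h\quad(h\in\mathbb Z),$$
where $K$ is a large absolute constant. Note that $h_1=h_2=1$ and $m+1\le k\le p+A'$. Let
$$\Pi(\rho)=\prod_{j=2}^k\max\{1,\rho D^{-(j-1-m)_+}\}=\max_{m\le i\le k-1}\rho^iD^{-c_i}\qquad(\rho\ge1).$$
The remaining parameters are two radii $1\le R_0\le R$ and a weight $M$ satisfying
$$M\ge D^2,\qquad\Pi(\rho)\max\big\{\rho,\min\{R_0,D\Pi(\rho)/M\}\big\}\le M\rho^4\quad(1\le\rho\le R_0).\tag{1}$$

Constants $C$ and $O(\cdot)$ are independent of $b,R_0,R,M$. The exponent in $b^{O(1)}$ depends only on $p,A',r$, so we take $\ell$ large enough that these factors are at most $\Lambda^{1/1000}$. We write $X\lessapprox Y$ if $X\le\Lambda^{C}Y$ for large $b$, with $C$ depending only on $p$ and $A'$.

### 4.2 The Password Chain

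Let $\varphi(u)=\exp(-4u^2/(1-4u^2))$ for $|u|<1/2$, and zero elsewhere. Let $\sigma$ be a smooth nondecreasing step, equal to $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. We take the usual construction from $e^{-1/u}$, so all positive powers of $\sigma$ and $1-\sigma$ are smooth. Define
$$\pi_0(t)=1-\sigma(t),\qquad\pi_a(t)=\sigma(t-a+1)(1-\sigma(t-a))\quad(a\ge1),$$
$$\omega_a(t)=\sigma(3(t-a))\,\sigma(3(a+1-t)),\qquad g(t)=4(t+2b)\,\sigma(3t/b+6).$$
The window $\omega_a$ is supported in $(a,a+1)$ and equals one on $I_a=[a+\frac13,a+\frac23]$.

Consider a tree whose root $\varnothing$ has level $H$. A node $v$ of level $h\ge2$ has children $va$, $1\le a\le b-1$, of level $h-1$. Each node carries *passwords* $w_{v,1},\dots,w_{v,b}$. All passwords are independent and uniform in $\{0,\dots,b-1\}^{kl}$, where $b^l=q^{2r+1}$. Each consists of $k$ *pieces* of length $l$.

Level $h$ has a clock $t_h\in\mathbb R$ and registers $x_h^0,x_h^1\in\mathbb R^{kl}$. Let $z$ collect all these coordinates. For a node $v$ of level $h$ and $1\le a\le b$, put $x=x_h^{a\bmod2}$, $w=w_{v,a}$, and
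$$S_a=\prod_i\varphi(x_i-w_i),\qquad\Psi_a=\frac1{kl}\sum_i\varphi\Big(\frac{x_i-w_i}{8b}\Big).$$
The factor $S_a$ tests the password, while $\Psi_a$ attracts the register to it. Define recursively
$$\mathcal R_v=s_h\,g(t_h)\sum_{a=0}^b\pi_a(t_h)S_a+\sum_{a=0}^b\omega_a(t_h)J_a,\qquad E_v=\omega_b(t_h)S_b,$$
$$J_a=s_{h-1}(S_a+S_{a+1}+S_{a+1}\Psi_a)+S_a\big(\mathcal R_{va}+s_{h-2}E_{va}\Psi_{a+1}\big).$$
Here $S_0=1$ and $\Psi_0=S_{b+1}=\Psi_{b+1}=0$. If the child $va$ does not exist, we set $\mathcal R_{va}=0$ and $E_{va}=1$. The chain is
$$F(z)=\mathsf Q_0(z)-\mathcal R_\varnothing(z),\qquad\mathsf Q_0=\sum_{h=1}^Hs_h\Big(\frac{(t_h+b)^2}{2b}+\frac{\|x_h^0\|^2+\|x_h^1\|^2}{2b^7}\Big).$$

List the passwords as $w_1,\dots,w_Q$ in depth-first order, with the subtree of $va$ placed between $w_{v,a}$ and $w_{v,a+1}$. Then $w_Q=w_{\varnothing,b}$. A subtree of level $h$ contains between $(b-1)^h$ and $hb^h$ passwords.

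**Cells and types.** Let $v=(a_H,\dots,a_{h+1})$. The *ancestor* of $w_{v,a}$ at level $i>h$ is $w_{(a_H,\dots,a_{i+1}),a_i}$. Its ancestor at level $h$ is itself.

A *cell* of level $h$ is any list of clock digits for the levels above $h$ and words of length $kl$ for the levels $h,\dots,H$. All digits lie in $\{0,\dots,b-1\}$. The cell $e(n)$ of $w_n=w_{v,a}$ lists $a_H,\dots,a_{h+1}$ and the ancestors of $w_n$.

Given a choice of one register per level, the *gate* $G_e(z)$ is a product with one factor per digit of $e$. A clock digit $a_i$ contributes $\omega_{a_i}(t_i)$, and a word digit $w_i$ contributes $\varphi(x_i-w_i)$. At each $z$, at most one cell has a nonzero gate.

Expand $\mathcal R_\varnothing$ and all the sums $\Psi_a$. The terms containing no password test sum to a function $\mathcal R_0$ that depends only on $w_1$. Assign each other term to the deepest password $w_n$ that it tests. If $w_n$ has level $h$, the term equals $WU(z)G_{e(n)}(z)$ with $0<W\le16bs_h$. Here $U$ is a product of at most three $[0,1]$-valued factors of the forms $\omega_a$, $g\pi_a/(16b)$, and $\varphi((\cdot-w_i)/(8b))$. Their arguments are coordinates of levels $h-1$, $h$, or $h+1$.

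The *type* $\tau$ of the term records $h$, the registers in its gate, and its summand in the formulas above, including $W$ and $U$. There is a fixed list of $O(b^2)$ possible types, and
$$\mathcal R_\varnothing=\mathcal R_0+\sum_\tau W_\tau U_\tau\sum_{n\in\mathcal P_\tau}G_{e(n)}.\tag{2}$$
A term assigned to $w_n$ attracts a register only to an earlier password or to $w_{n+1}$. Hence **membership of $n$ in $\mathcal P_\tau$ is determined by $w_1,\dots,w_{n+1}$.**

### 4.3 Storing the Chain in Random Tensors

Split a cell $e$ of level $h$ into strings $e_1,\dots,e_k$. For $j\ge2$, $e_j$ is piece $j$ of the word at level $\max\{h,h_j\}$. The string $e_1$ contains all other digits and begins with piece $1$ of the word at level $h$. Pad all strings at the end with zeros to a common length. We write $\odot$ for the coordinatewise product.

**Lemma 4.3 (Code and planted law).** *There are a map $\chi$ from strings to $\{\pm1\}^q$, a matrix $\mathbf S\in\{\pm q^{-1/2}\}^{q\times D}$ with columns $\mathbf s_i$, and a law $\mu$ on $\mathbb R$ with the following properties.*

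1. *Each coordinate of $\chi(e)$ is a product of signs that each depend on one digit.*
2. *If the first $l$ digits are uniform and the others are fixed, the coordinates of $\chi(e)$ are uniform and $2r$-wise independent.*
3. *$\langle\chi(e)\odot\mathbf s_i,\chi(e')\odot\mathbf s_{i'}\rangle^2\le C\log q/q$ whenever $(e,i)\ne(e',i')$.*
4. *$\frac12I\preceq\mathbf S^\top\mathbf S\preceq2I$. Any set of at most $q\Lambda^{-1/4}$ rows of $\mathbf S$ forms a matrix of squared norm at most $C\Lambda^{-1/4}\log q$.*
5. *$\mu$ is the law of $(\xi'+G)/\sqrt2$, where $|\xi'|\le B$ and $G$ is an independent standard Gaussian. Its moments up to order $r$ are those of $G$, and its moment of order $r+2$ satisfies $\mu_{r+2}\ge B/C$.*

Define unit tensors, called *keys*, by
$$\kappa(e,i)=(\chi(e_1)\odot\mathbf s_i)\otimes u_2\otimes\dots\otimes u_k,\qquad u_j=\chi(e_j)/\sqrt q,\quad1\le i\le D.$$
Write $\kappa_{n,i}=\kappa(e(n),i)$. For each type $\tau$, apply Gram–Schmidt to the keys $\kappa_{n,i}$ with $n\in\mathcal P_\tau$, in lexicographic order. Call the results $\hat\kappa_{\tau,n,i}$, using zero for a dependent key. The *table* of type $\tau$ is
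$$Y_\tau=\sum_{n\in\mathcal P_\tau}\sum_{i=1}^D\xi_{\tau,n,i}\,\hat\kappa_{\tau,n,i}+Z_\tau\in(\mathbb R^q)^{\otimes k}.$$
The coefficients $\xi_{\tau,n,i}$ are independent with law $\mu$. The tensors $Z_\tau$ are independent standard Gaussians on the orthogonal complements of the planted keys.

### 4.4 The Smooth Objective

**Readers.** The planted cells will be recognizable from the $(r+2)$-th powers of
$$T_{\tau,i}(z)=B^{-1}\sum_e\big(U_\tau(z)G_e(z)\big)^{\frac1{r+2}}\langle Y_\tau,\kappa(e,i)\rangle.$$
We generate these powers through extra variables, so that the objective remains linear in $Y_\tau$.

Let $\eta$ be a smooth even cutoff, nonincreasing on $[0,\infty)$, equal to one on $[-3,3]$ and zero outside $[-4,4]$. With $\Theta(u)=u^{r+2}+B^{-r-2}u^2$ and a large constant $C_1$, put
$$\mathcal D(u,T)=-\eta(u)\big[\Theta(u)+\Theta'(u)(T-u)\big]+(1-\eta(u))C_1u^2.$$
This has the form $C_1u^2+\mathcal D_0(u)-\mathcal D_1(u)T$, with $\mathcal D_0,\mathcal D_1$ supported in $[-4,4]$. Introduce *readers* $\zeta_\tau\in\mathbb R^D$ and set
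$$F_1(z,\zeta)=\mathsf Q_0-\mathcal R_0+\sum_\tau\frac{W'_\tau}D\sum_{i=1}^D\mathcal D\big(\sqrt D\zeta_{\tau,i},T_{\tau,i}(z)\big),\qquad W'_\tau=\frac{W_\tau B^{r+2}}{\mu_{r+2}}.$$
Write $\mathbf x=(z,\zeta)$. A *block* is a coordinate of $z$ or a reader $\zeta_\tau$. A reader has the level of its type.

**Features.** A *layer* multiplies each coordinate of a vector by a function $\psi(u)$ of one scalar argument. Each $\psi$ is supported in $[-6b,6b]$, and each of its derivatives is $O(1)$. A *feature* is obtained from a constant unit vector by $O(1)$ layers whose arguments are coordinates of $z$. As an exception, its first layer may act on $D^{-1/2}\mathbf1$ with arguments $\sqrt D\zeta_{\tau,i}$, optionally followed by multiplication by $\mathbf S$.

For a type $\tau$, let $G_{e_j}$ be the part of the gate belonging to $e_j$, and put $X_j=\sum_{e_j}G_{e_j}^{1/(r+2)}\chi(e_j)$. By Lemma 4.3(1), the following are features:
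$$\Phi_1=U_\tau^{\frac1{r+2}}X_1\odot\mathbf S\big(D^{-1/2}\mathcal D_1(\sqrt D\zeta_{\tau,i})\big)_i,\qquad\Phi_j=X_j/\sqrt q\quad(j\ge2).$$
The table enters $F_1$ as $-W'_\tau B^{-1}D^{-1/2}\langle Y_\tau,\Phi_1\otimes\dots\otimes\Phi_k\rangle$. The sums of $\mathcal D_0$ and the terms of $\mathcal R_0$ are linear forms in a single feature. Therefore
$$F_1(\mathbf x)=\mathsf Q(\mathbf x)+\sum_\iota\mathcal T_\iota\big(\Phi_{\iota,1}(\mathbf x),\dots,\Phi_{\iota,k_\iota}(\mathbf x)\big),\qquad k_\iota\in\{1,k\},$$
where $\mathsf Q\ge0$ is quadratic and there are $O(b^2)$ multilinear forms $\mathcal T_\iota$.

Each form has the level $h$ of its type, or level $H$ if it comes from $\mathcal R_0$. Give its $j$-th feature the *scale* $\varsigma=s_{\max\{h,h_j\}}$. A feature that depends on a block of level $h'$ has scale at most $s_{h'+1}$. Only features with $j=1$ depend on readers.

For each feature put $R_\Phi=\Lambda\max\{1,R/\varsigma\}$. Clip each coordinate $u$ of $\mathbf x$ to $R_\Phi\operatorname{cl}(u/R_\Phi)$. Here $\operatorname{cl}$ is smooth, odd, nondecreasing, the identity on $[-1,1]$, and constant on $[2,\infty)$. This clipping does not change the feature.

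**Lemma 4.4 (Linear realization).** *Each feature $\Phi$ has a linear system $\mathbf A(\mathbf x)y=\mathbf u$ in $qb^{O(1)}$ unknowns, with $\|\mathbf u\|=1$, and a linear map $\mathbf O$ with the following properties.*

1. *$\mathbf A=\mathbf A_0+\operatorname{diag}(\bar u)\mathbf A_1$, where $\|\mathbf A_1\|\le2$ and each entry of $\bar u$ is a layer argument evaluated at the clipped point.*
2. *The norms of $\mathbf A_0$, $\mathbf A^{-1}$, $\mathbf O$, the solution $y(\mathbf x)$, and its Jacobian are $b^{O(1)}$, uniformly in $\mathbf x$.*
3. *$\mathbf Oy(\cdot)$ is within $1/q$ of $\Phi$ in the $C^1$ norm.*
4. *For $j\ge2$, there is a vector $\mathbf o$ of norm $b^{O(1)}$ with $\langle\mathbf o,y(\mathbf x)\rangle=\|\mathbf Oy(\mathbf x)\|^2$.*

**Penalties.** Give each feature its own variable $y$. Put $D_1=D$ and $D_j=1$ for $j\ge2$. With a large constant $C_2$, define
$$\Xi^0=\|\mathbf Ay-\mathbf u\|^2+\mathbf1_{j\ge2}\,\Lambda^{-1}\big(\|\mathbf Oy\|^2-\langle\mathbf o,y\rangle\big)^2,$$
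$$\Xi=\eta(\|y\|/R_\Phi)\,\Xi^0+\big(1-\eta(\|y\|/R_\Phi)\big)C_2D_jR_\Phi^2\|y\|^2,$$
$$\tilde y=\eta\Big(\frac{\|\mathbf Oy\|}{\Lambda\max\{1,R_0/\varsigma\}}\Big)\mathbf Oy,\qquad\mathsf w=\Lambda^{C_*}\frac M{D_j}\,\varsigma^2\min\{\varsigma,R\}^2.$$
The constant $C_*=C_*(p,A')$ is fixed in Appendix C. The hard function is
$$f(\mathbf x,y)=\mathsf Q(\mathbf x)+\sum_\iota\mathcal T_\iota(\tilde y_{\iota,1},\dots,\tilde y_{\iota,k_\iota})+\sum_{\iota,j}\mathsf w_{\iota,j}\,\Xi_{\iota,j}(\mathbf x,y_{\iota,j}).\tag{3}$$
We regard $f$ as a function of *scaled coordinates*: each block of level $h$ is multiplied by $s_h$, and each $y$ by its scale $\varsigma$. There are at most $D\Lambda^2$ coordinates.

### 4.5 Key Properties and Proofs of the Lower Bounds

**Why the chain must be completed.** A wrong password pushes the clock backward, and a right one pushes it forward. Between two passwords, the child chain makes their tests agree. Thus a clock can rest only at its end.

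**Lemma 4.5 (Certification).** *If $|\partial F/\partial z_i|\le b^{-7}s_h$ for every $h$ and every coordinate $z_i$ of level $h$, then $x_H^0$ rounds to $w_Q$.*

**Why the tables represent the chain.** The keys are nearly orthogonal, so a large moment of order $r+2$ identifies the planted cells.

**Lemma 4.6 (Table accuracy).** *With probability $1-o(1)$, all types, cells, and indices satisfy $\|Y_\tau\|\le CB\sqrt q$, $|\langle Y_\tau,\kappa(e,i)\rangle|\le2B$, and*
$$\Big|\frac1{D\mu_{r+2}}\sum_{i=1}^D\langle Y_\tau,\kappa(e,i)\rangle^{r+2}-\mathbf1\{e=e(n)\text{ for some }n\in\mathcal P_\tau\}\Big|\le b^{-12}.$$

**Why the objective is smooth and has no false solutions.** The function (3) is polynomial except for cutoffs at large radii. At a point with small gradient, the penalties force each $y$ close to $y(\mathbf x)$.

**Lemma 4.7 (Regularity and stationarity).** *There is $C_3=C_3(p,A')$ such that the following hold under (1), on the event of Lemma 4.6.*

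1. *For $1\le i\le p$ and $\beta\in(0,1]$ with $i+\beta\ge2$, the $\beta$-Hölder constant of $\nabla^if$ is $\lessapprox\Pi(R_0)R_0^{1-i-\beta}+MR^{4-i-\beta}$.*
2. *$f(0,y(0))\lessapprox b^H$ and $-\inf f\lessapprox b^H$.*
3. *If $\|\nabla f\|\le\Lambda^{-C_3}$, then $x_H^0$ rounds to $w_Q$.*

**Why queries cannot skip passwords.** When a password comes into use, its keys are nearly orthogonal to everything measured so far. Moment matching then makes its coefficients indistinguishable from Gaussian noise.

**Lemma 4.8 (Sequential disclosure).** *Suppose a deterministic procedure is given $w_1$ and runs for $Q-2$ rounds. In each round it sees the projection of each $Y_\tau$ onto an adaptively chosen subspace of dimension $O(q^m)$. Then it outputs $w_Q$ with probability $o(1)$.*

*Proof of Theorems 4.1 and 4.2.* Take the largest power of two $b$ with $D\Lambda^2\le d$, and pad (3) with unused coordinates. Then $d\le D\Lambda^3\le D^2$. For small $\theta$, every loss hidden by $\lessapprox$ is at most $d^\gamma$.

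Move the origin to $(0,y(0))$, multiply $f$ by $\Lambda^{C_3}$, and add a deterministic constant. With probability $1-o(1)$, we then have $f\ge0$ and $f(0)\lessapprox b^H$, and every $1$-stationary point reveals $w_Q$.

An order-$m$ answer is determined by $w_1$ and by contractions of each $Y_\tau$ against the current vectors $\tilde y$ in all but at most $m$ positions. These are $O(q^m)$ linear measurements. By Lemma 4.8 and averaging over the seed, an algorithm with at most $b^H/2\le Q-2$ queries succeeds with probability $o(1)$.

It remains to choose parameters so that $f_\lambda(x)=\varepsilon\lambda f(x/\lambda)$ lies in the required class. Its $\varepsilon$-stationary points correspond to the $1$-stationary points of $f$.

**The additive term in Theorem 4.1.** Take $H=\ell(p-m)$, so $k=p$ and $\Pi(R_0)\le R_0^{p-1}$. The choice $M=D^2R_0\Pi(R_0)$ satisfies (1). Choose $\lambda$ so small that $f_\lambda(0)\le\Delta$. The Hölder constant of $\nabla^pf$ is $\lessapprox R_0^{-\beta}+MR^{4-\nu}$. Since $\nu>4$, it becomes arbitrarily small when we enlarge $R_0$ and then $R$. This gives the lower bound $D^{p-m}/2$.

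**The second term in Theorem 4.1.** Take $R_0=D^{p-m}$, the same formula for $M$, and $R$ large. The Hölder constant is
$$\lessapprox R_0^{1-\beta}D^{-c_p}=D^{-(\nu-1)\alpha_m}.$$
So $f_\lambda$ meets the bound $L_p$ for some $\lambda\lessapprox(\varepsilon/L_p)^{1/(\nu-1)}D^{-\alpha_m}$. Then $f_\lambda(0)\lessapprox\Delta b^H/(D^{\alpha_m}N)$. Choose the largest $H$ for which this bound is at most $\Delta$. It satisfies $H\le A'\ell$ and $D^{\alpha_m}N\lessapprox b^H$. If no $H\ge1$ qualifies, the additive term already proves the theorem.

**Theorem 4.2.** Put $\Pi_p(\rho)=\max_{m\le j\le p}\rho^jD^{-c_j}$. Define $R$ by $\Pi_p(R)=1/\varepsilon$, so that $R=\min_j(D^{c_j}/\varepsilon)^{1/j}$. Take
$$R_0=\min\{R,D^{p-m}\},\qquad M=\frac1{\varepsilon R^3}.$$
The index $j=\max\{4,m\}$ gives $R\le(D^6/\varepsilon)^{1/4}$. Since $\varepsilon\le D^{-26}$, it follows that $M\ge D^2$. On $[1,R_0]$ we have $\Pi\le\Pi_p$, and we check the rest of (1) in two ranges.

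* For $\rho\ge D^{(4-m)_+}$, the ratio $\Pi_p(\rho)/\rho^4$ is nondecreasing. Hence $R\,\Pi_p(\rho)\le M\rho^4$.
* For $1\le\rho<D^{(4-m)_+}$, the cases $m=1,2,3$ each give $\Pi_p(\rho)\le D\rho^2$. Then (1) follows from $M\ge D^2$.

Beyond $D^{p-m}$, the function $\Pi_p$ is proportional to $\rho^p$. Lemma 4.7(1) therefore gives $\operatorname{Lip}(\nabla^if)\le\Lambda^C\varepsilon^{-1}R^{-i}$ for $1\le i\le p$. With $\lambda=\Lambda^C/R$, all these constants are at most one for $f_\lambda$. Also $f_\lambda(0)\lessapprox\varepsilon b^H/R$. The largest $H$ making this bound at most one satisfies $H\le A'\ell$ and $T_\star\lessapprox R/\varepsilon\lessapprox b^H$.

For the upper bound, apply Theorem 3.1 at a minimizing order $j$. If $j>m$, comparison with order $j-1$ gives $\varepsilon T_\star\ge d^{j-m}$. Thus the additive term is absorbed. ∎

## 5 Conclusions and Future Work

For $p\ge4$ and polynomially small accuracy, we have determined the dimension exponents for every derivative oracle of order $1\le m<p$. In this range, randomization gives no polynomial advantage over refreshing each derivative at its own rate.

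**Function values.** The lower bound for $m=1$ also applies to $m=0$, but it is a factor $d^{1+o(1)}$ below Theorem 3.1. We have not closed this gap.

**Other regimes.** Theorem 4.2 does not cover $\varepsilon>d^{-26}$, and we have not optimized the constant $26$. Our lower bounds also do not address $p=3$, cube constraints, or $\varepsilon\to0$ with $d$ fixed.

## Appendix A. Proof of Lemma 4.5

Induction on the level gives $0\le J_a\le21bs_{h-1}$ and $0\le\mathcal R_v\le17bs_h$. Call a number in $[0,1]$ *high* if it is at least $1-b^{-2}$, and *low* if it is at most $b^{-2}$. The root is *active*. A child $va$ is active if $v$ is active, the clock of $v$ lies in $I_a$, and its test $S_a$ is high.

We prove by induction on the level that $E_v$ is high for every active node $v$. At the root, this gives the lemma.

Let $v$ be active at level $h$, and write $t=t_h$. The windows are disjoint. So, as a function of the coordinates of levels at most $h$,
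$$F=\mathsf Q_0-\Gamma(\mathcal R_v+\vartheta s_{h-1}E_v)+\text{const},\qquad\Gamma\in[0.99,1],\quad\vartheta\in[0,1].$$

**Registers.** Suppose $1\le a\le b$ and $|t-a|\le2/3$. The register $x=x_h^{a\bmod2}$ enters $F$ only through
$$\tfrac12b^{-7}s_h\|x\|^2-\mathsf aS_a-\mathsf b\Psi_a,\qquad\mathsf a\ge s_{h-1}/2,\quad\mathsf b\ge0.$$
The derivatives of the last two terms in $x_i$ are zero or have the sign of $x_i-w_i$. The hypothesis therefore forces $|x_i|\le b$, and then
$$\mathsf a|\partial_iS_a|+\mathsf b|\partial_i\Psi_a|\le2b^{-6}s_h.\tag{4}$$

Convexity of $-\log\varphi$ gives $\sum_i|\partial_iS_a|\ge2S_a(1-S_a)$. Hence $S_a(1-S_a)=O(b^{-5})$, so $S_a$ is low or high.

Also $|\partial_i\Psi_a|\ge|x_i-w_i|/(Cb^2)$. If $\mathsf b\ge s_{h-2}/2$, then (4) gives $|x_i-w_i|=O(b^{-2})$, so $S_a$ is high.

**Adjacent tests agree.** Let $t\in I_a$ with $0\le a<b$. If $S_a$ is high, then the child $va$ is active or absent. In either case $E_{va}$ is high, so the coefficient of $\Psi_{a+1}$ is at least $s_{h-2}/2$. Thus $S_{a+1}$ is high.

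Conversely, if $S_{a+1}$ is high and $a\ge1$, the term $S_{a+1}\Psi_a$ makes $S_a$ high. Since $S_0=1$, the two tests are always both high or both low.

**The clock.** For large $K$,
$$\frac{\partial_tF}{s_h}=\frac{t+b}b-\Gamma\,\partial_t\Big(g\sum_a\pi_aS_a\Big)+\mathrm{err},\qquad|\mathrm{err}|\le\frac{22\|\omega_0'\|_\infty}K\le0.1.$$

* For $t\le-3b/2$, this is at most $-0.4$, since $g'\ge0$.
* For $-3b/2\le t\le1/3$, it is at most $-2$, since $g'=4$.
* For $1/3\le t\le b+1/3$, the relevant $\pi_a$ sum to one and their tests agree. So the inner derivative is within $O(1/b)$ of $0$ or $4$. The whole expression is then at least $0.8$ or at most $-1$.
* For $t\ge b+1/3$, it is at least $1$ unless $t\in I_b$ and $S_b$ is high.

The hypothesis leaves only this last exception, so $E_v$ is high. ∎

## Appendix B. The Tables

### B.1 Proof of Lemma 4.3

We use a random linear code, a standard source of small bias and limited independence (see [16] for these notions). Write strings in binary and set $\chi(e)_a=(-1)^{\langle g_a,e\rangle}$, with independent uniform binary vectors $g_a$. Property 1 is immediate.

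Restrict the $g_a$ to the bits of the first $l$ digits. The probability that some nonempty set of at most $2r$ restrictions sums to zero is at most $q^{2r}b^{-l}=1/q$. This gives property 2.

Choose the signs of $\mathbf S$ independently. Property 3 follows from Hoeffding's inequality and a union bound over polynomially many pairs. Property 4 follows from (F1) and a union bound over sets of rows.

For property 5, take the Gauss–Hermite nodes $x_0,\dots,x_r$, their positive weights $p_i$, and their Lagrange polynomials $\mathcal L_i$. Give $\xi'$ mass $B^{-r-1}$ at $B$ and mass $p_i-B^{-r-1}\mathcal L_i(B)$ at $x_i$. These masses are positive for large $B$. By Lagrange interpolation, $\xi'$ has Gaussian moments up to order $r$, and so does $(\xi'+G)/\sqrt2$. The atom at $B$ gives $\mu_{r+2}\ge2^{-(r+2)/2}B$. ∎

### B.2 Proof of Lemma 4.6

Fix a level $h$ and arrange the keys of its passwords in a tree. Moving down from the top, branch successively on the ancestors at levels $\max\{h,h_j\}$ for $j=k,\dots,2$, and finally on the index $i$. Label each edge by the corresponding tensor factor. Every vertex has at most $D$ children.

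For $j\ge2$, sibling labels are independent, and each has $2r$-wise independent signs. If $\mathbf G$ is their Gram matrix, $\mathbb E\operatorname{tr}(\mathbf G-I)^r$ is therefore the same as for fully independent signs. By (F1), it is at most $CD\Lambda^{-r/2}$.

Markov's inequality and a union bound give $\mathbf G\succeq I/2$ at all these vertices with probability $1-o(1)$. For $j=1$, this bound is Lemma 4.3(4). Induction on the tree shows that the Gram matrix of all the keys is at least $2^{-k}I$.

Fix any $\kappa(e,i)$. Among siblings, at most one label comes from the same string and index as the corresponding factor of $\kappa(e,i)$. By Lemma 4.3(3), the squared correlations with the others sum to at most $C\log q/\Lambda$. Hence
$$\sum_{(n,i'):\,(e(n),i')\ne(e,i)}\langle\kappa(e,i),\kappa_{n,i'}\rangle^2\le(1+C\log q/\Lambda)^k-1.$$
So the projection of $\kappa(e,i)$ onto the span of these other keys has norm at most $\Lambda^{-1/4}$.

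Condition on such passwords. The coefficients $\xi$ are centered, with sub-Gaussian norm $O(B)$. A union bound over polynomially many choices gives the following with probability $1-o(1)$.

* At an unplanted cell, $\langle Y_\tau,\kappa(e,i)\rangle$ has sub-Gaussian norm $O(1)$, so its absolute value is at most $\log b$.
* At a planted cell, it equals $\xi_{\tau,n,i}+O(B\Lambda^{-1/4}\log b)$, and $|\xi_{\tau,n,i}|\le B$.
* By Hoeffding's inequality after truncation at $B$, $|D^{-1}\sum_i\xi_{\tau,n,i}^{r+2}-\mu_{r+2}|\le1$.

Since $\mu_{r+2}\ge b^{13}/C$, the last two assertions of the lemma follow. Finally, $Y_\tau$ has independent centered coordinates of sub-Gaussian norm $O(B)$ in an orthonormal basis. A union bound over $\frac1{2k}$-nets of the $k$ unit spheres, with $e^{O(q)}$ tuples, gives $\|Y_\tau\|\le CB\sqrt q$. ∎

## Appendix C. The Smooth Objective

### C.1 Proof of Lemma 4.4

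Write $\mathsf c(u)=(u-\mathrm i)/(u+\mathrm i)=e^{\mathrm i\vartheta}$. As a function of $\vartheta$, a layer function $\psi$ is smooth and periodic, with $j$-th derivative $O(b^{2j})$. Truncate its Fourier series to
$$\tilde\psi(u)=\operatorname{Re}\sum_{n=0}^{b^3}a_n\mathsf c(u)^n,\qquad|a_n|=O(1).$$
The $C^1$ error is $O(b^{6-j})$ for every fixed $j\ge3$. It is therefore at most $q^{-3}$ for large $b$.

To multiply a real input coordinate $v$ by $\tilde\psi(u)$, introduce complex unknowns satisfying
$$y_0=v,\qquad(u+\mathrm i)y_n=(u-\mathrm i)y_{n-1}\quad(1\le n\le b^3).$$
The output is $\operatorname{Re}\sum_na_ny_n$. Chain these equations through the layers, and separate real and imaginary parts. This gives a square system of the form in property 1, with $\mathbf O$ the final output.

We have $|\mathsf c(u)|=1$ and $|u+\mathrm i|\ge1$. So residuals within a layer affect its unknowns and output by a factor $b^{O(1)}$. An error in a layer's input is multiplied only by $\tilde\psi(u)=O(1)$ in its output. Hence $\|\mathbf A^{-1}\|=b^{O(1)}$, with an exponent independent of the number of layers.

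The solution is $y_n=\mathsf c(u)^nv$, which gives the Jacobian bound. In a reader layer, each coordinate has its own argument, and the input $D^{-1/2}$ cancels the factor $\sqrt D$. Property 3 follows from the product rule.

For property 4, append a second copy of the same layers, leaving $\mathbf O$ unchanged. Take the inner product of the new output with $q^{-1/2}\mathbf1$. ∎

### C.2 Proof of Lemma 4.7

By Lemma 4.6 and $q/D=\Lambda$, every form of level $h$ satisfies $\|\mathcal T_\iota\|\lessapprox s_h$. In Steps 1 and 2, the exponents hidden by $\lessapprox$ do not depend on $C_*$.

**Step 1: The restoring force.** For one feature, put $\delta=y-y(\mathbf x)$ and $X=\|\mathbf O\delta\|^2$. For $j\ge2$, Lemma 4.4(4) gives $\|\mathbf Oy\|^2-\langle\mathbf o,y\rangle=X+L$. Here $L$ is linear in $\delta$, and $|L|\le b^{O(1)}\|\mathbf A\delta\|$. Since $(X+L)(2X+L)\ge X^2-\frac54L^2$,
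$$\langle\delta,\nabla_y\Xi^0\rangle\ge\|\mathbf A\delta\|^2+\mathbf1_{j\ge2}\Lambda^{-1}X^2.\tag{5}$$

Where $\|y\|\ge3R_\Phi$, we have $\langle\delta,y\rangle\ge\|\delta\|^2/2$. On the transition annulus, $C_2D_jR_\Phi^2\|y\|^2\ge\Xi^0$, so differentiating the cutoff along $\delta$ contributes a nonnegative term. Thus everywhere
$$\|\delta\|^2+\mathbf1_{j\ge2}\min\{X,R_\Phi^2\}X\lessapprox\langle\delta,\nabla_y\Xi\rangle.$$
Define the scaled deviations $a_j=\varsigma\|\delta\|$, $t_j=\varsigma\|\mathbf O\delta\|\lessapprox a_j$, and $\rho_j=\min\{t_j,R_0\}$. Treating $\varsigma\le R$ and $\varsigma>R$ separately gives
$$\Lambda^{C_*}\frac M{D_j}\big(a_j^2+\mathbf1_{j\ge2}\rho_j^2t_j^2\big)\lessapprox\mathsf w\langle\delta,\nabla_y\Xi\rangle.\tag{6}$$

**Step 2: Confinement.** Suppose the gradient of $f$ in the scaled $y$-variables has norm at most one. Fix a form of level $h$ with scales $\varsigma_j$, and put $\rho=\max\{1,\rho_2,\dots,\rho_{k_\iota}\}$.

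Its arguments satisfy $\|\tilde y_j\|\lessapprox1+\rho_j/\varsigma_j$. Hence its gradient with respect to $\varsigma_j\mathbf Oy_j$ is $\lessapprox\mathsf F_j$, where
$$\mathsf F_1=\Pi(\rho),\qquad\mathsf F_j=(1+\rho_1/\rho)\Pi(\rho)\quad(j\ge2).$$
For $j\ge2$ we used $(s_h+\rho_1)/\max\{\varsigma_j,\rho\}\le1+\rho_1/\rho$. Pairing the gradient of $f$ with $\delta$ now gives
$$\mathsf w\langle\delta,\nabla_y\Xi\rangle\lessapprox a_j+\mathsf F_jt_j.\tag{7}$$

By (6) and (7), $a_j\lessapprox\Lambda^{-C_*}D_j\mathsf F_j/M$. For large $C_*$, the case $j=1$ gives $\rho_1\le\min\{R_0,D\Pi(\rho)/M\}$. Condition (1) then gives $\mathsf F_j\le2M\rho^3$ for $j\ge2$.

Suppose $\rho>1$, and choose $j\ge2$ with $\rho_j=\rho$. Then $1<t_j\lessapprox a_j$, so the term $a_j$ in (7) is absorbed by the term $a_j^2$ in (6). We obtain $\Lambda^{C_*}M\rho^3\lessapprox\mathsf F_j\le2M\rho^3$, which is false for large $C_*$.

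Fix such a $C_*$. Then $\rho=1$, $\rho_1\le1$, and all $\mathsf F_j\le2$. Using $M\ge D^2$, (5), and (7), every feature satisfies
$$\|\delta\|\le a_j\le1/D,\qquad\mathsf w\|\mathbf A\delta\|^2\lessapprox1/D.\tag{8}$$
In particular, the cutoffs in $y$ are inactive.

**Step 3: The gap.** For fixed $\mathbf x$, the function $f(\mathbf x,\cdot)$ is coercive. Its minimizer satisfies (8), so every form has value $\lessapprox s_H$ in absolute value there. The quadratic and the penalties are nonnegative, which gives $-\inf f\lessapprox s_H=O(b^H)$. At $(0,y(0))$ the penalties vanish, giving the other bound in part 2.

**Step 4: From $f$ to $F_1$.** Suppose $\|\nabla f\|\le\Lambda^{-C_3}$. Move a block of level $h$ in a unit direction while keeping every $\delta$ fixed. Only features of scale at most $s_{h+1}$ move, so the speed in scaled coordinates is $\lessapprox s_h$.

Each penalty changes at rate at most $b^{O(1)}\sqrt D\,\mathsf w\|\mathbf A\delta\|^2\lessapprox D^{-1/2}$. By (8) and Lemma 4.4(3), the derivative of the remaining terms is within $\lessapprox s_h/D$ of the derivative of $F_1$. Thus, for large $C_3$ and small $\theta$,
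$$\|\nabla_{\mathcal B}F_1\|\le s_h/\Lambda\quad\text{for every block }\mathcal B\text{ of level }h.\tag{9}$$

**Step 5: From $F_1$ to $F$.** Lemma 4.6 gives $|T_{\tau,i}|\le2$ and $\|\nabla T_{\tau,i}\|=O(1)$. For $|T|\le2$ and all $u$,
$$|\mathcal D_1(u)-\Theta'(T)|\le CB^{r+2}|\partial_u\mathcal D(u,T)|.\tag{10}$$
Indeed, for $|u|\le3$ we have $\mathcal D_1=\Theta'$ and $\partial_u\mathcal D=\Theta''(u)(u-T)$, with $\Theta''\ge2B^{-r-2}$. For $|u|\ge3$ and large $C_1$, we have $\operatorname{sign}(u)\,\partial_u\mathcal D\ge1$, while the left side of (10) is $O(1)$.

Fix a coordinate of $z$ at level $h$. Only $O(b^2)$ types, all of level at most $h+1$, involve it. In its derivative of $F_1$, replace $\mathcal D_1(\sqrt D\zeta_{\tau,i})$ by $\Theta'(T_{\tau,i})$. By (10), Cauchy–Schwarz, and (9), the error is at most
$$CB^{r+2}\sum_\tau\|\nabla_{\zeta_\tau}F_1\|\le b^{-8}s_h.$$
The result is the derivative of $\mathsf Q_0-\mathcal R_0-\sum_\tau W'_\tau D^{-1}\sum_i\Theta(T_{\tau,i})$.

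By (2) and Lemma 4.6, the power $r+2$ in $\Theta$ reproduces the derivative of $F$ with error $O(W_\tau b^{-12})$ per type. The quadratic part contributes $O(W_\tau/B)$ per type. These errors total $O(b^{-8}s_h)$. Lemma 4.5 now proves part 3.

**Step 6: Regularity.** For a feature of scale $\varsigma$, the $i$-th derivative of $\tilde y$ in scaled coordinates is $\lessapprox\max\{1,R_0/\varsigma\}\max\{R_0,\varsigma\}^{-i}$. By the product rule, a form of level $h$ has derivative of order $i\ge1$ bounded by
$$\lessapprox s_h\max\{1,R_0/s_h\}\,\Pi(R_0)\max\{R_0,s_h\}^{-i}\le\Pi(R_0)R_0^{1-i}.$$

By Lemma 4.4(1), $\Xi=D_jR_\Phi^4\,\Xi^\circ(\mathbf x/R_\Phi,y/R_\Phi)$, where the derivatives of $\Xi^\circ$ of orders $2,\dots,p+1$ are $\lessapprox1$. All its variables have scale at least $\varsigma/(Kb)$. So for $2\le i\le p+1$, the $i$-th derivative of $\mathsf w\Xi$ is
$$\lessapprox M\varsigma^{2-i}\min\{\varsigma,R\}^2\max\{1,R/\varsigma\}^{4-i}\le MR^{4-i}.$$
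The Hessian of $\mathsf Q$ is $\lessapprox1$. Apply $[\nabla^iu]_\beta\le2\|\nabla^iu\|_\infty^{1-\beta}\|\nabla^{i+1}u\|_\infty^\beta$ to each summand $u$ to obtain part 1. ∎

## Appendix D. Proof of Lemma 4.8

Append two dummy rounds and an independent dummy password $w_{Q+1}$. Let $\Sigma_n$ consist of $w_1,\dots,w_{n+1}$, the coefficients $\xi$ with password index at most $n$, and the first $n$ answers.

Let $\mathbb P_n$ be the law in which coefficients with password index at most $n$ have law $\mu$ and all later ones are standard Gaussian. The true law is $\mathbb P_Q$. Under $\mathbb P_n$, each table is standard Gaussian on the orthogonal complement of its planted keys with index at most $n$. By the observation after (2), $w_{n+2}$ is therefore independent of $\Sigma_n$.

Define an *ideal law* $\mathbb I$, starting from $\Sigma_0=w_1$. Given $\Sigma_{n-1}$, draw $w_{n+1}$ uniformly and independently. Then draw the rest of $\Sigma_n$ from its conditional law under $\mathbb P_n$. This is well defined because $\mu$ has a positive density, so the laws $\mathbb P_n$ are equivalent.

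Under $\mathbb I$, the passwords $w_n,w_{n+1},\dots$ are independent of $\Sigma_{n-2}$. In particular, the output after $Q-2$ rounds equals $w_Q$ with probability at most $b^{-kl}$. It suffices to show that $\mathbb I$ and $\mathbb P_Q$ are within $o(1)$ in total variation on $\Sigma_Q$.

Let $V_{\tau,n}$ be spanned by the first $n-1$ query subspaces for $\tau$ and all keys $\kappa_{n',i}$ with $n'<n$. It is determined by $\Sigma_{n-2}$, and $V_{\tau,1}=\{0\}$. Since $m\ge1$ and $D\le q$, its dimension grows by $O(q^m)$ per round. Let $\mathbf K_n$ have columns $\kappa_{n,1},\dots,\kappa_{n,D}$. Put $\epsilon=\Lambda^{-1/20}$ and
$$\mathcal G_n=\{\|P_{V_{\tau,n}}\mathbf K_n\|\le\epsilon\text{ for all }\tau\}.$$

**Step 1: New keys are nearly unmeasured.** We show that $\mathbb I(\mathcal G_n^c)\le Cb^2q\Lambda^{-r/10}$.

Fix $\tau$ and omit it from the notation. Let $w_n$ have level $h$, and let $w_{n_j}$ be its ancestor at level $\max\{h,h_j\}$. Then $n=n_2\ge\dots\ge n_k\ge n_{k+1}:=1$. Decompose $V_n$ into the orthogonal increments $\Delta_j=V_{n_j}\ominus V_{n_{j+1}}$, $2\le j\le k$.

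If $n_j\ne n_{j+1}$, then $j\ge m+1$. Moreover, the passwords after $w_{n_{j+1}}$ up to $w_{n_j}$ lie in one subtree of level at most $h_{j+1}-1=\ell(j-m)$. Thus
$$\dim\Delta_j\le Cq^mD^{j-m}\le Cq^j/\Lambda.$$

Let $u_2,\dots,u_k$ be the factors of the keys of $w_n$. Define $\mathbf Cx=P_{V_n}(x\otimes u_2\otimes\dots\otimes u_k)$, and define $\mathbf C_j$ likewise with $\Delta_j$.

For a nonzero increment, condition on $\Sigma_{n_j-2}$. This fixes $\Delta_j$ and $u_{j+1},\dots,u_k$. The vectors $u_2,\dots,u_j$ are independent, each with $2r$-wise independent signs. So $\|\mathbf C_j\|_F^2$ has conditional mean at most $q^{1-j}\dim\Delta_j\le Cq/\Lambda$.

This quantity is a sum of squares of multilinear forms in $u_2,\dots,u_j$. By (F2) and the triangle inequality, its $L^r$ norm is also $O(q/\Lambda)$. Therefore $\|\mathbf C\|_F^2\le q\Lambda^{-1/2}$, except with probability $C\Lambda^{-r/2}$.

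Now condition on $\Sigma_{n-2}$ and on all of $w_n$ except its first piece. This fixes $\mathbf C$, which we assume satisfies that bound. Let $\mathbf c_a$ be its columns and $\mathbf r_a^\top$ the rows of $\mathbf S$. Then
$$P_{V_n}\mathbf K_n=\sum_{a=1}^q\chi(e_1)_a\,\mathbf c_a\mathbf r_a^\top,$$
with $2r$-wise independent signs. Since $\|\mathbf C\|\le1$,
$$\Big\|\sum_a\|\mathbf r_a\|^2\mathbf c_a\mathbf c_a^\top\Big\|\le\Lambda^{-1}.$$
At most $q\Lambda^{-1/4}$ columns have $\|\mathbf c_a\|^2>\Lambda^{-1/4}$. Splitting off these columns and using Lemma 4.3(4),
$$\Big\|\sum_a\|\mathbf c_a\|^2\mathbf r_a\mathbf r_a^\top\Big\|\le C\Lambda^{-1/4}\log q\le\Lambda^{-1/5}.$$
The left side of (F3) has degree $2r$ in the signs, so (F3) applies. It gives $\mathbb E\|P_{V_n}\mathbf K_n\|^{2r}\le Cq\Lambda^{-r/5}$. Markov's inequality and a union bound over types finish this step.

**Step 2: Planting one coefficient is undetectable.** Pass from $\mathbb P_{n-1}$ to $\mathbb P_n$ by switching the coefficients $\xi_{\tau,n,i}$ to $\mu$ one at a time, in increasing order of $i$. Let $\mathbb P'$ and $\mathbb P''$ be the laws before and after one switch. We claim that every event $\mathcal E\subseteq\mathcal G_n$ determined by $(\Sigma_{n-1},w_{n+1})$ satisfies
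$$\mathbb P'(\mathcal E)\le\mathbb P''(\mathcal E)+C\Lambda^{-r/50}.\tag{11}$$

Condition on $w_1,\dots,w_{n+1}$ and all previously switched coefficients. Under $\mathbb P'$, the remaining parts of the tables are standard Gaussian, and the answers are adaptive linear measurements of them. Given the first $n-1$ answers, the current coefficient thus has law $\mathcal N(\bar\xi,1-\lambda)$. Here $\lambda=\|P_{V'}\hat\kappa_{\tau,n,i}\|^2$, and $V'$ is the span of the query subspaces projected off the previously switched keys.

We have $V'\subseteq V_{\tau,n}+\mathcal K$, where $\mathcal K=\operatorname{span}\{\kappa_{n,i'}:i'<i\}$. On $\mathcal G_n$, Lemma 4.3(3) and (4) give
$$\|P_{V_{\tau,n}}P_{\mathcal K}\|\le\sqrt2\epsilon,\qquad\|P_{V_{\tau,n}}\kappa_{n,i}\|\le\epsilon,\qquad\|P_{\mathcal K}\kappa_{n,i}\|\le\epsilon.$$
So the projection of $\kappa_{n,i}$ onto $V_{\tau,n}+\mathcal K$ has squared norm at most $3\epsilon^2$. This space contains the switched keys, and hence $\lambda\le3\epsilon^2/(1-3\epsilon^2)\le4\epsilon^2$.

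The conditional mean $\bar\xi$ is the final value of a martingale with conditionally Gaussian increments whose variances sum to $\lambda$. Hence $\mathbb E'e^{t\bar\xi-t^2\lambda/2}=1$ for real $t$, and
$$\mathbb P'(|\bar\xi|>\sqrt\epsilon,\ \lambda\le4\epsilon^2)\le2e^{-1/(8\epsilon)}.$$

Assume $|\bar\xi|\le\sqrt\epsilon$ and $\lambda\le4\epsilon^2$. By Bayes' rule, the likelihood ratio of the conditioned data and answers under $\mathbb P''$ and $\mathbb P'$ is $\int\mathsf k_1\,d\mu$, where
$$\mathsf k_t(x)=(1-t^2\lambda)^{-1/2}\exp\frac{2t\bar\xi x-t^2\bar\xi^2-t^2\lambda x^2}{2(1-t^2\lambda)}.$$
The coefficient of $t^i$ in $\mathsf k_t(x)$ is a polynomial in $x$ of degree at most $i$. By moment matching, the function
$$t\mapsto\int\mathsf k_t\,d\mu-\int\mathsf k_t\,d\mathcal N(0,1)$$
vanishes to order greater than $r$ at zero.

On the complex disk $|t|\le\Lambda^{1/50}$, both $|t\bar\xi|$ and $|t|\sqrt\lambda$ are at most $1/(10B)$. There $|\mathsf k_t(x)|\le C\exp(|x|/B+x^2/(10B^2))$, so this function is analytic and $O(1)$. Since $\int\mathsf k_1\,d\mathcal N(0,1)=1$, the Schwarz lemma shows that the likelihood ratio is $1+O(\Lambda^{-r/50})$. This proves (11).

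**Step 3: Accumulation.** Let $\delta_n$ be the total variation distance between $\mathbb I$ and $\mathbb P_n$ on $\Sigma_n$, so $\delta_0=0$. Under both $\mathbb I$ and $\mathbb P_{n-1}$, the password $w_{n+1}$ is uniform and independent of $\Sigma_{n-1}$. For every event $\mathcal E$ determined by $(\Sigma_{n-1},w_{n+1})$, Steps 1 and 2 give
$$\mathbb I(\mathcal E)\le\mathbb I(\mathcal G_n^c)+\delta_{n-1}+\mathbb P_{n-1}(\mathcal E\cap\mathcal G_n)\le\mathbb P_n(\mathcal E)+\delta_{n-1}+Cb^2q\Lambda^{-r/50}.$$
The laws $\mathbb I$ and $\mathbb P_n$ extend these data to $\Sigma_n$ by the same kernel. Hence $\delta_n\le\delta_{n-1}+Cb^2q\Lambda^{-r/50}$. Finally, $Q=O(D^{A'})$ and $\Lambda^{-r/50}\le D^{-2(A'+4)}$, so $\delta_Q=o(1)$. ∎
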